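# LATE: Finite-Context Prediction of Hidden Markov Models Is Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

Many sequence models predict the next symbol from a bounded window of the past. For data from a finite hidden Markov model (HMM), a short window is always accurate on average, but it need not be accurate after every history. Sufficient conditions for the worst-case error to vanish as the window grows have been known since 1955, while a characterization has remained open. This paper shows that there is no effective characterization. The property is $\Pi^0_3$-complete, even for binary HMMs with a fixed number of states whose predictions are all arbitrarily close to $1/2$. Moreover, there is a single HMM whose error tends to zero more slowly than every computable rate. Finally, when predictions are bounded away from zero, we identify a threshold at $1/n$. An error of $o(1/n)$ with window length $n$ is automatically exponentially small and has a finite certificate, whereas an error of $\Theta(1/n)$ cannot be distinguished algorithmically from a constant one.

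*ML: Learning Theory, ML: Sequence Prediction, Hidden Markov Models*

## 1 Introduction

Predictors such as $n$-gram models and transformers with bounded context see only the last $n$ symbols of a sequence. If the source is an HMM with $s$ states, this restriction costs $O((\log s)/n)$ in average log-loss (Sharan et al. 2018). Accuracy after every history requires more: the next-symbol probabilities must depend continuously on the past. Processes with this property are known as $g$-measures or uniform martingales (Kalikow 1990). The property appears as ultra-mixing in realization theory (Vidyasagar 2011), and a bound on its rate is a standard hypothesis for estimating a process by Markov models of growing order (Csiszár and Talata 2010).

The question of which HMMs have this property goes back to Harris (1955), who proved it for strictly positive transition matrices. It can fail when some transitions are forbidden; see the survey of Verbitskiy (2011). More general sufficient conditions were given by Chazottes and Ugalde (2003), Yoo (2010), and Berghout and Verbitskiy (2021), and forgetting on average was studied by Shuval and Tal (2018). To our knowledge, no effective necessary and sufficient condition was known, nor any result on how slow the convergence can be.

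The closest negative results concern boundedness. It is undecidable whether a set of matrices has bounded products (Blondel and Tsitsiklis 2000), and whether the ratio of two weighted automata is bounded (Chistikov et al. 2022); see also Czerwiński et al. (2022). Our setting has an additional difficulty, because a hidden computation affects the predictions while it runs and can itself destroy their continuity.

This paper introduces the Lifted Automaton with Time-delayed Emission (LATE). It performs its computation on states of exponentially small posterior probability, and reveals the result only after a long delay and for a limited time. We give a general form and a special form.

### 1.1 Key Contributions

- Deciding whether finite windows approximate an HMM uniformly is $\Pi^0_3$-complete. In particular, neither the property nor its failure has finite certificates.
- There is one binary HMM for which every accuracy is attained by some window, but no computable function bounds the window length.
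- If next-symbol probabilities are bounded away from zero, every rate $o(1/n)$ is exponential and can be certified.
- This threshold is sharp. The rate $\Theta(1/n)$ occurs, and no algorithm separates it from a constant error.

Section 2 states the problem and Section 3 gives the construction. Sections 4 and 5 state the results on forgetting and on its rate, and Section 6 concludes. Appendix A proves the fundamental theorem, Appendix B derives the completeness result, Appendix C treats the rates, and Appendix D proves the preliminary lemmas.

## 2 Problem Setup

Throughout, $\mathbb N$ contains $0$, the empty word is $\varnothing$, and $\mathbf 1$ is the all-ones column. For matrices indexed by letters, $T_w=T_{w_1}\cdots T_{w_n}$.

**Assumption 1.** An HMM over a finite alphabet $\Sigma$ is given by nonnegative rational matrices $(T_a)_{a\in\Sigma}$. Their sum is an irreducible, aperiodic stochastic matrix with stationary row vector $\pi$. The probability of a word is $P(w)=\pi T_w\mathbf 1$, and $P(z\mid u)=P(uz)/P(u)$.

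Symbols are thus emitted on transitions. Storing the last symbol in the state gives the usual form, in which they are emitted by states.

**Definition 1.** The *forgetting rate* is the nonincreasing sequence
$$\mathrm{var}_n=\sup\,\bigl|P(a\mid uw)-P(a\mid u'w)\bigr|,$$
where the supremum is over letters $a$, words $w$ of length $n$, and words $u,u'$ with $P(uw),P(u'w)>0$. The HMM *forgets uniformly* if $\mathrm{var}_n\to0$. It is *non-null with constant $p>0$* if $P(a\mid u)\ge p$ for all $a$ and $u$.

For a binary source, the smallest worst-case error of a predictor that sees $n$ symbols is exactly $\mathrm{var}_n/2$. For each window, the best predictor outputs the midpoint of the possible conditional probabilities. Our problem is to decide, from the matrices, whether an HMM forgets uniformly.

A *weighted automaton* has an initial row $\alpha$, matrices $C_a$ and a final column $\omega$, and it computes $w\mapsto\alpha C_w\omega$. It is *nonnegative* if all these entries are nonnegative. Direct sums and Kronecker products of automata compute sums and pointwise products.

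We use the single-fold form of the Davis–Putnam–Robinson theorem.

**Fact 1** (Matiyasevich 1974; see also Jones and Matiyasevich 1984). For every recursively enumerable $W\subseteq\mathbb N^3$ there is an integer polynomial $D$ such that
$$D(x,k,j,y_1,\dots,y_d,2^{y_1},\dots,2^{y_d})=0$$
has exactly one solution $y\in\mathbb N^d$ if $(x,k,j)\in W$, and none otherwise.

## 3 Main Construction

### 3.1 LATE: Initialization

Fix a recursively enumerable $W\subseteq\mathbb N^3$, its polynomial $D$, and a rational $\eta\in(0,1/4]$. The input is $x\in\mathbb N$. Write $W_{x,k}=\{j:(x,k,j)\in W\}$.

Let $\Delta$ be an alphabet with one letter for each of the variables $k,j,y_1,\dots,y_d$. A *block* is a word $v\in\Delta^*$. Its letter counts assign values $k(v),j(v),y(v)$ to these variables. Put
$$E(v)=D\bigl(x,k(v),j(v),y(v),2^{y(v)}\bigr)^2\in\mathbb N,\qquad \ell(v)=|v|+1.$$
A block is *valid* if $E(v)=0$.

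Let $\Gamma=\Delta\cup\{\#,c\}$, $L=|\Gamma|$ and $\delta=2^{-L}\eta$. Each form of LATE specifies a nonnegative row $\iota$, nonnegative matrices $(M_a)_{a\in\Gamma}$, and a distinguished letter called the *probe*. The entries of $\iota M_w$ are the *masses* of the states after $w$. Define
$$G(w)=\iota M_w\mathbf 1,\qquad \xi(w)=\max_{a\in\Gamma}\left|\frac{G(wa)}{G(w)}-1\right|.$$

### 3.2 Forming the Stochastic Matrices

The polynomial $D$ has signed coefficients, which transition probabilities cannot represent directly. We separate positive and negative parts, rescale in $\ell_1$, and double the state space. Atallah (2024) uses such a splitting to make signed decoding matrices stochastic. The simulation of signed automata by stochastic ones goes back to Turakainen (1969).

**Lemma 1.** Let $F$ be either $E$ or $1-2E$. From $x$ one can compute an integer $K\ge2$, a probability row $\hat\alpha$, stochastic matrices $(\hat C_a)_{a\in\Delta}$, and a column $\hat\omega$ with entries in $[-1,1]$, such that
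$$\hat\alpha\hat C_v\hat\omega=K^{-\ell(v)}F(v)\qquad\text{for every block }v.$$
All entries are rational, and the dimension does not depend on $x$.

### 3.3 LATE: General Form

Apply Lemma 1 to $E$ and put $q(v)=1-K^{-\ell(v)}E(v)\in[0,1]$. A valid block has $q(v)=1$, and an invalid block has $q(v)\le1-K^{-\ell(v)}$. We amplify this small difference by repetition, as in Freivalds (1981) and Condon and Lipton (1989). We also tie the number of repetitions to the block length, so that one solution cannot be repeated indefinitely.

A *list* is a word $u=v_1\#\cdots v_m\#$ with $m\ge1$ blocks. Writing $\ell_i=\ell(v_i)$, set
$$f(u)=m^2\prod_{i=1}^m q(v_i),\qquad g(u)=\sum_{i=1}^m\Bigl(K^{2\ell_i}+m^2K^{-2\ell_i}+m\,k(v_i)\Bigr),\qquad R(u)=\frac{f(u)}{g(u)}.$$
On all other words over $\Delta\cup\{\#\}$, set $f=g=R=0$.

**Lemma 2.** From $x$ one can compute nonnegative rational automata for $f$ and $g$, of sizes independent of $x$.

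Multiply the initial row, the matrices and the final column of both automata by a rational $\theta>0$. Choose $\theta$ so small that each initial row sums to at most $\delta/2$, and all matrix row sums and final weights are at most $1/2$. The scaled automata compute
$$\beta(u)=\theta^{|u|+2}f(u),\qquad \gamma(u)=\theta^{|u|+2}g(u).$$
Let $\mathcal B$ be the automaton for $\beta$. Let $\mathcal A$ be the Kronecker square of the automaton for $\gamma$. It computes $\gamma^2$ and satisfies the same bounds.

The general form consists of the states of $\mathcal A$ and $\mathcal B$ and five further states $*,A_0,A_1,B_0,B_1$. The row $\iota$ has mass $1$ on $*$, the initial rows of $\mathcal A$ and $\mathcal B$ on their states, and zero elsewhere. The transitions are listed below, with weights in parentheses. The probe is $\#$.

| From | On a letter of $\Delta\cup\{\#\}$ | On $c$ |
|---|---|---|
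| $*$ | $*\ (1)$ | $*\ (1)$ |
| state $i$ of $\mathcal A$ | as in $\mathcal A$ | $A_0$ (final weight of $i$) |
| state $i$ of $\mathcal B$ | as in $\mathcal B$ | $B_0$ (final weight of $i$) |
| $A_0$ | $*\ (1)$ | $A_0\ (1)$, $A_1\ (\delta)$ |
| $A_1$ | $*\ (1)$ | $A_1\ (1)$, $*\ (\delta)$ |
| $B_0$ | $*\ (1)$ | $B_0\ (1)$, $B_1\ (\delta)$ |
| $B_1$ | $*\ (1+\delta)$ | $B_1\ (1)$ |

While a list $u$ is read, the two automata carry exponentially small mass. During a following run of $c$'s, the mass of $B_1$ grows linearly and that of $*$ grows quadratically. The share of $B_1$ therefore rises to order $R(u)$ and then falls back to zero.

### 3.4 LATE: Special Form

The special form has no delay. Apply Lemma 1 to $1-2E$, call its states the *lifted states*, and add two states $S$ and $*$. The row $\iota$ equals $\hat\alpha$ on the lifted states, $1$ on $S$, and $0$ on $*$.

- On every letter, $S$ and $*$ have loops of weight $1$, and $S$ leads to $*$ with weight $\delta$.
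- On the lifted states, a letter $a\in\Delta$ acts by $\hat C_a$, and $\#$ acts by $(\mathbf 1+\delta\hat\omega)\hat\alpha$.
- On $c$, each lifted state leads to $*$ with weight $1+\delta$.

The probe is $c$.

### 3.5 Forming the Binary HMM

Number the letters of $\Gamma$ as $1,\dots,L$, with the probe as letter $1$. Give letter $a$ the binary codeword $\chi(a)=\mathtt 1^{a-1}\mathtt 0$.

From state $i$, the source emits $\chi(a)$ and moves to state $j$ with probability $2^{-a}(M_a)_{ij}$. With the remaining probability it *resets*. A reset emits $\mathtt 1^L$, continues with fair bits up to and including the first $\mathtt 0$, and then draws a state from $\iota/G(\varnothing)$.

**Lemma 3.** Suppose the matrices $M_a$ have dimension $N$ and row sums at most $1+\delta$, and that $G>0$ and $\xi\le\delta$ everywhere. The stationary bit stream is then an HMM satisfying Assumption 1, with at most $L(N+1)$ states, and:

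(a) $|P(\mathtt 1\mid z)-1/2|\le\eta$ for every binary word $z$;

(b) $\mathrm{var}_n\le2^L\sup\{\xi(w):|w|\ge\lfloor n/L\rfloor-1\}$ for $n\ge L$;

(c) if $e$ is the probe, then for all $w,w'\in\Gamma^*$,
$$\mathrm{var}_{|w|}\ge\frac12\left|\frac{G(we)}{G(w)}-\frac{G(w'we)}{G(w'w)}\right|.$$

## 4 Forgetting Analysis

The proofs are in Appendices A and B. The following theorem is the basis of the analysis.

**Theorem 1.** The general form yields a binary HMM, computable from $x$, with the following properties.

(a) Its number of states is bounded independently of $x$ and $\eta$, and all its next-bit probabilities lie in $[1/2-\eta,1/2+\eta]$.

(b) If $j\in W_{x,k}$, then $\mathrm{var}_j\ge\delta/(10(k+2))$.

(c) It forgets uniformly if and only if $W_{x,k}$ is finite for every $k$.

A set belongs to $\Pi^0_3$ if it is defined by a formula $\forall k\,\exists n\,\forall m\,Q$ with $Q$ decidable.

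**Theorem 2.** Uniform forgetting of HMMs is $\Pi^0_3$-complete under many-one reductions. There is an absolute constant $s$ such that, for every rational $\eta\in(0,1/4]$, hardness holds for binary HMMs with at most $s$ states and all next-bit probabilities in $[1/2-\eta,1/2+\eta]$.

Thus no equivalent arithmetical criterion has fewer quantifier alternations than the definition. The problem remains undecidable with an oracle for the halting problem.

## 5 Forgetting Rate

The proofs are in Appendix C. The first result shows that a finite model can forget extremely slowly.

**Theorem 3.** There is a non-null binary HMM with $\mathrm{var}_n\to0$ that has the following property. For every computable nonincreasing sequence of positive rationals $\epsilon_n\to0$, we have $\mathrm{var}_n>\epsilon_n$ for all sufficiently large $n$.

The second result locates the rate at which certification becomes impossible.

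**Theorem 4.**

(a) If an HMM is non-null with constant $p$ and $\limsup_n n\,\mathrm{var}_n<p$, then $\mathrm{var}_n$ decays exponentially.

(b) There is an algorithm that, given a non-null HMM, halts exactly when $\mathrm{var}_n$ decays exponentially. When it halts, it outputs an explicit exponential bound.

(c) The special form yields a binary HMM, computable from $x$, that satisfies Theorem 1(a). If there is no valid block, then $\mathrm{var}_n=\Theta(1/n)$, with constants independent of $x$. Otherwise $\mathrm{var}_n\ge\delta/2$ for all $n$. For a suitable $W$, no algorithm distinguishes these cases.

A nonincreasing summable sequence is $o(1/n)$. For non-null HMMs, the common statistical assumption of a summable rate is therefore equivalent to an exponential rate.

Parts (a) and (b) use submultiplicativity and invariant neighborhoods, as in the theory of dominated matrix products (Bochi and Gourmelon 2009). Part (c) combines the restart construction of Blondel and Tsitsiklis (2000) with a linearly growing background mass.

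## 6 Conclusion

No algorithm determines which HMMs can be predicted uniformly from finite windows, and a model that can be so predicted may need windows of uncomputable length. Both statements hold for binary sources whose predictions stay close to a fair coin. They concern rare histories, as the average-case bound of Sharan et al. (2018) requires.

We have not optimized the number of states, which depends on the polynomial in Fact 1. Theorem 4 makes exponential forgetting semidecidable for non-null models, and we leave open whether it is decidable.

## Appendix A: Proof of the Fundamental Theorem

This appendix concerns the general form. We first relate $W$ to the ratio $R$, and then relate $R$ to the predictions.

**Lemma 4.** We have $0\le R\le1/2$. Moreover:

(a) If $j\in W_{x,k}$, there is a list $u$ with $|u|\ge j$ and $R(u)=1/(k+2)$.

(b) If every $W_{x,k}$ is finite, then for each $b\ge2$ only finitely many words satisfy $R(u)\ge1/b$.

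**Proof:** For a list with $m$ blocks, put
$$\kappa_i=\frac{K^{2\ell_i}}m+\frac m{K^{2\ell_i}}+k(v_i)\ge2,\qquad \bar\kappa=\frac1m\sum_i\kappa_i.$$
Then $g=m^2\bar\kappa$, so $R=\prod_iq(v_i)/\bar\kappa\le1/2$.

For (a), Fact 1 gives a valid block $v$ with $k(v)=k$ and $j(v)=j$. Take $u=(v\#)^m$ with $m=K^{2\ell(v)}$. Every $\kappa_i$ equals $k+2$, and every $q(v_i)$ equals $1$.

For (b), suppose $R(u)\ge1/b$. Then $\bar\kappa\le b$ and $\prod_iq(v_i)\ge1/b$. Call an index $i$ *typical* if $\kappa_i\le2b$. At least $m/2$ indices are typical, and each of them satisfies
$$K^{\ell_i}\le\sqrt{2bm},\qquad m\le2bK^{2\ell_i},\qquad k(v_i)\le2b.\tag{1}$$

If no typical block is valid, the first inequality gives
$$\frac1b\le\Bigl(1-\frac1{\sqrt{2bm}}\Bigr)^{m/2}\le\exp\Bigl(-\sqrt{m/(8b)}\Bigr).$$
Hence $m\le8b\ln^2b$.

Suppose instead that some typical block is valid. There are only finitely many valid blocks with $k(v)\le2b$. Indeed, each $k$ admits finitely many $j$, each pair $(k,j)$ admits at most one $y$, and finitely many words have given letter counts. The second inequality in (1) therefore bounds $m$.

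In both cases $m$ is bounded independently of $u$. Finally,
$$|u|=\sum_i\ell_i\le\sum_iK^{2\ell_i}\le m^2\bar\kappa\le bm^2.\qquad\blacksquare$$

**Lemma 5.** The general form satisfies the hypotheses of Lemma 3. Moreover:

(a) If $R(u)\to0$ as $|u|\to\infty$, then $\xi(w)\to0$ as $|w|\to\infty$.

(b) For every list $u$, we have $\mathrm{var}_{|u|}\ge\delta R(u)/10$.

**Proof:** The row sums are at most $1+\delta$, and the loop at $*$ gives $G\ge1$. The choice of $\theta$ gives
$$\gamma(u)\le2^{-|u|-2},\qquad \beta(u)=R(u)\gamma(u)\le\gamma(u)/2.\tag{2}$$
Every $w\in\Gamma^*$ falls into one of three cases.

*Case 1: $w$ contains no $c$.* The mass outside $*$ is at most $\delta2^{-|w|}$, and it lies on states with row sums at most $1/2$. Thus $\xi(w)\le\delta2^{-|w|}$.

*Case 2: $w$ contains $c$ followed by a different letter.* All mass is on $*$ and remains there. Thus $\xi(w)=0$.

*Case 3: $w=uc^{t+1}$, where $u$ contains no $c$ and $t\ge0$.* Write $\beta,\gamma,R$ for their values at $u$. The masses of $B_0,B_1,A_0,A_1,*$ are, respectively,
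$$\beta,\qquad \beta\delta t,\qquad \gamma^2,\qquad \gamma^2\delta t,\qquad 1+\gamma^2\delta^2\binom t2.$$
These states have row sums in $[1,1+\delta]$, so $\xi(w)\le\delta$. This completes the verification of the hypotheses of Lemma 3.

Still in Case 3, put $\sigma=\gamma\delta t$. Since $\delta t+\delta^2\binom t2\ge\delta^2t^2/2$, summing the masses gives
$$1+\frac{\sigma^2}2\le G(w)\le1+\beta+R\sigma+\gamma^2+\gamma\sigma+\frac{\sigma^2}2.\tag{3}$$
The transition table and (2) give
$$G(wa)-G(w)=\delta R\sigma\qquad(a\ne c),\tag{4}$$
$$G(wc)-G(w)=\delta(\beta+\gamma^2+\gamma\sigma)\le\gamma(1+\sigma).$$
Consequently,
$$\xi(w)\le\max\{R(u),\gamma(u)\}\,\frac{1+\sigma}{1+\sigma^2/2}.\tag{5}$$
The last fraction is at most $2$, and it tends to zero as $\sigma\to\infty$.

For (a), fix $\epsilon>0$. By the hypothesis and (2), only finitely many $u$ have $\max\{R(u),\gamma(u)\}\ge\epsilon/2$. Each such $u$ has $\gamma(u)>0$, so $\sigma\to\infty$ as $t\to\infty$. By (5), only finitely many words of Case 3 have $\xi\ge\epsilon$. The same holds in Cases 1 and 2.

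For (b), a list has $\gamma>0$. Take $t=\lceil1/(\gamma\delta)\rceil$ and $w=uc^{t+1}$, so that $1\le\sigma\le2$. By (2) and (3),
$$G(w)\le1+\tfrac18+1+\tfrac1{16}+\tfrac12+2<5.$$
Equation (4) now gives $G(w\#)/G(w)\ge1+\delta R/5$. The word $c\#w$ belongs to Case 2, so its corresponding ratio is $1$. Apply Lemma 3(c) with $w'=c\#$, and use $|w|\ge|u|$. $\blacksquare$

**Proof of Theorem 1:** Part (a) follows from Lemmas 2, 3 and 5. Part (b) follows from Lemmas 4(a) and 5(b), since $\mathrm{var}_n$ is nonincreasing.

If some $W_{x,k}$ is infinite, part (b) gives $\mathrm{var}_n\ge\delta/(10(k+2))$ for every $n$. If every $W_{x,k}$ is finite, Lemma 4(b) gives $R\to0$. Lemma 5(a) then gives $\xi\to0$, and Lemma 3(b) gives $\mathrm{var}_n\to0$. This proves (c). $\blacksquare$

## Appendix B: Completeness Analysis

**Proof of Theorem 2:** Uniform forgetting says that for every $k$ there is an $n$ such that all differences in Definition 1 are at most $1/(k+1)$. For given $a,w,u,u'$, this is a decidable comparison of rational numbers. The property therefore belongs to $\Pi^0_3$.

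Fix a $\Pi^0_3$-complete set
$$X=\{x:\forall k\,\exists n\,\forall m\ Q(x,k,n,m)\}$$
with $Q$ decidable. Define
$$W=\{(x,k,j):\text{for every }n\le j\text{ there is an }m\text{ with }\neg Q(x,k,n,m)\}.$$
This set is recursively enumerable. The set $W_{x,k}$ is finite exactly when $\exists n\,\forall m\ Q(x,k,n,m)$.

By Theorem 1(c), the HMM constructed from $x$ forgets uniformly exactly when $x\in X$. Theorem 1(a) gives the stated restrictions on this HMM. $\blacksquare$

## Appendix C: Rate of Forgetting

### C.1 Slow Forgetting

**Proof of Theorem 3:** Let $(x,k,j)\in W$ when some two-symbol Turing machine with at most $k$ states halts on a blank tape after exactly $j$ steps. Every $W_{x,k}$ is finite, so the HMM for $x=0$ forgets uniformly. It is non-null by Theorem 1(a).

For $k\ge1$, let $\mathrm{BB}(k)=\max W_{0,k}$. This function is nondecreasing, and it eventually exceeds every computable function (Radó 1962). Given $(\epsilon_n)$, define the computable function
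$$\Phi(k)=\min\Bigl\{n:\epsilon_n<\frac{\delta}{10(k+3)}\Bigr\}.$$

For large $n$, choose $k$ with $\mathrm{BB}(k)<n\le\mathrm{BB}(k+1)$. This $k$ tends to infinity with $n$, so eventually $n>\mathrm{BB}(k)\ge\Phi(k)$. Theorem 1(b) then gives
$$\mathrm{var}_n\ge\mathrm{var}_{\mathrm{BB}(k+1)}\ge\frac{\delta}{10(k+3)}>\epsilon_n.\qquad\blacksquare$$

### C.2 Rates Below the Threshold

**Proof of Theorem 4(a):** Let the HMM have $s$ states. Write $P_u$ for the function $z\mapsto P(z\mid u)$, and let $V$ be the span of these functions.

Every $h\in V$ has the form $h(z)=\alpha T_z\mathbf 1$. The spaces $\mathrm{span}\{T_z\mathbf 1:|z|\le i\}$ increase strictly until they stabilize, which happens by $i=s$. Hence
$$\|h\|=\max_{|z|\le s}|h(z)|$$
is a norm on the finite-dimensional space $V$, and $\|P_u\|=1$.

Put $(S_wh)(z)=h(wz)$. Since $S_wP_u=P_u(w)P_{uw}$, we can define linear maps of $V$ by
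$$J_{u,w}h=\frac{S_wh-h(w)P_{uw}}{P_u(w)}.$$
They satisfy
$$J_{u,w}P_{u'}=\frac{P_{u'}(w)}{P_u(w)}\bigl(P_{u'w}-P_{uw}\bigr).\tag{6}$$
In particular $J_{uw,z}P_{uw}=0$, and substitution gives $J_{uw,z}J_{u,w}=J_{u,wz}$. The sequence
$$\rho_n=\sup_{u,\ |w|=n}\|J_{u,w}\|$$
is therefore submultiplicative.

Given two histories, name them $u,u'$ so that $P_{u'}(w)\ge P_u(w)$. Then (6) shows that
$$\mathrm{var}_n\le\rho_n.\tag{7}$$

In the other direction, let $|w|=n$. Factoring word probabilities into next-symbol probabilities gives, for all $u,u'$,
$$\|P_{u'w}-P_{uw}\|\le s\,\mathrm{var}_n,\qquad \frac{P_{u'}(w)}{P_u(w)}\le\Lambda_n:=\prod_{t=0}^{n-1}\Bigl(1+\frac{\mathrm{var}_t}p\Bigr).\tag{8}$$
Apply (6) to a fixed basis of $V$ chosen among the $P_{u'}$. This yields $\rho_n\le C\Lambda_n\mathrm{var}_n$ for a constant $C$.

By hypothesis, there is $\tau\in(0,1)$ with $\mathrm{var}_t\le\tau p/t$ for all large $t$. Thus $\Lambda_n=O(n^\tau)$ and $\rho_n=O(n^{\tau-1})$. Some $\rho_{n_0}$ with $n_0\ge1$ is therefore less than $1$. Submultiplicativity makes $\rho_n$ decay exponentially, and (7) completes the proof. $\blacksquare$

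**Proof of Theorem 4(b):** Represent elements of $V$ by their values on words of length at most $s$. The functions $P_u$ with $|u|\le s$ span $V$, by the same stabilization argument applied to the rows $\pi T_u$. Thus $V$ and the maps $S_w$ have computable rational descriptions.

Let $V_1=\{h\in V:h(\varnothing)=1\}$ and $\phi_w(h)=S_wh/h(w)$, so that $\phi_w(P_u)=P_{uw}$. A *certificate* is an integer $n\ge1$ and a rational polytope $Q\subset V_1$ such that:

- $Q$ contains $P_u$ whenever $|u|<n$;
- for every $w$ of length $n$, we have $h(w)>0$ on $Q$, and $\phi_w$ maps $Q$ into itself with Lipschitz constant at most $1/2$.

These conditions are first-order statements over the reals, so they are decidable by Tarski's theorem. The algorithm searches through all candidates.

Given a certificate, every $P_u$ lies in $Q$, because $u$ splits into a prefix shorter than $n$ followed by words of length $n$. It follows that
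$$\mathrm{var}_m\le2^{-\lfloor m/n\rfloor}\operatorname{diam}Q\qquad\text{for all }m.$$

Conversely, suppose that $\mathrm{var}_n$ decays exponentially. Then $\Lambda=\sup_n\Lambda_n$ is finite, and $\rho_n\to0$ by the proof of (a). Let $H$ be the closed convex hull of the $P_u$, and let $H^r$ be its closed $r$-neighborhood in $V_1$.

Consider the linear functionals $\lambda_w(h)=h(w)/P(w)$. By (8), they take values in $[1/\Lambda,\Lambda]$ on $H$. Since $H$ contains a basis of $V$, their norms are uniformly bounded. Hence there is $r>0$ such that $\lambda_w\ge1/(2\Lambda)$ on $H^r$ for every $w$. The identity
$$\phi_w(h)=P_w+\frac{J_{\varnothing,w}h}{\lambda_w(h)}$$
shows that, on $H^r$, both the Lipschitz constant of $\phi_w$ and $\|\phi_w(h)-P_w\|$ are $O(\rho_{|w|})$.

Choose a rational polytope $Q$ with $H^{r/2}\subseteq Q\subseteq H^r$. Since $P_w\in H$, the pair $(n,Q)$ is a certificate for all large $n$. $\blacksquare$

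### C.3 Rates at the Threshold

**Proof of Theorem 4(c):** Let $\mu(w)$ be the total mass of the lifted states in the special form. It is zero if $w$ contains $c$. Otherwise,
$$\mu(w)=\prod_i\Bigl(1+\delta K^{-\ell(v_i)}\bigl(1-2E(v_i)\bigr)\Bigr),$$
where the product is over the blocks of $w$ that are closed by $\#$.

The state $S$ always has mass $1$, and $*$ has mass at least $\delta|w|$, with equality if $w$ contains no $c$. All row sums lie in $[1-\delta,1+\delta]$, and those of $*$ equal $1$. Therefore
$$\xi(w)\le\frac{\delta(1+\mu(w))}{1+\mu(w)+\delta|w|}\le\delta,\qquad G(wc)=G(w)+\delta(1+\mu(w)).\tag{9}$$
Lemma 3 applies and gives the properties in Theorem 1(a).

Suppose there is no valid block. Then $\mu\le1$, so $\xi(w)\le2/|w|$, and Lemma 3(b) gives $\mathrm{var}_n=O(1/n)$. Also $G(c^n)=2+\delta(n+1)$ for $n\ge1$. Lemma 3(c) with $w=w'=c^n$ gives
$$\mathrm{var}_n\ge\frac\delta2\left(\frac1{2+\delta(n+1)}-\frac1{2+\delta(2n+1)}\right)=\Omega(1/n).$$
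Neither constant depends on $x$.

Suppose $v$ is valid, and let $w=(v\#)^m$. Then $\mu(w)$ grows exponentially in $m$, so (9) gives $G(wc)/G(w)\to1+\delta$. Since $\mu(cw)=0$, we also have $G(cwc)/G(cw)\to1$. Lemma 3(c) with $w'=c$, together with monotonicity, gives $\mathrm{var}_n\ge\delta/2$ for every $n$.

Finally, take $W=\{(x,0,0):\text{machine }x\text{ halts}\}$. A valid block exists exactly when machine $x$ halts. $\blacksquare$

## Appendix D: Preliminary Lemmas

### D.1 Proof of Lemma 1

As a function of the vector $n$ of letter counts, $F$ is an integer combination of the functions
$$\prod_i n_i^{\mu_i}2^{\nu_in_i},\qquad 0\le\mu_i,\nu_i\le2\deg D.$$
Let $\alpha$ be its row of coefficients. Increasing the count of a letter $a$ by one preserves the span of these functions, and acts on coefficient rows by an integer matrix $C_a$. Evaluation at $n=0$ is a column $\omega$ with entries in $\{0,1\}$. Hence $F(v)=\alpha C_v\omega$, and only $\alpha$ depends on $x$.

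Let $K\ge2$ be an integer bounding the $\ell_1$ norms of $\alpha$ and of all rows of the $C_a$. A row of $\ell_1$ norm at most $1$ is the difference of two nonnegative rows whose entries sum to $1$ in total. To obtain them, take its positive and negative parts and add half of the missing mass to the first entry of each.

In this way write $\alpha/K=\alpha^+-\alpha^-$ and $C_a/K=C_a^+-C_a^-$. Define
$$\hat\alpha=(\alpha^+,\alpha^-),\qquad \hat C_a=\begin{pmatrix}C_a^+&C_a^-\\C_a^-&C_a^+\end{pmatrix},\qquad \hat\omega=\begin{pmatrix}\omega\\-\omega\end{pmatrix}.$$
The row $\hat\alpha$ is a probability vector, and each $\hat C_a$ is stochastic. The matrix $\hat C_a$ maps a column $(z,-z)$ to $K^{-1}(C_az,-C_az)$, and $\hat\alpha$ maps it to $\alpha z/K$. The stated identity follows by induction on $|v|$. $\blacksquare$

### D.2 Proof of Lemma 2

The functions $f$ and $g$ are obtained by a fixed number of sums and products from the following ones.

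1. The indicator that a word ends in $\#$. It has a deterministic two-state automaton.
2. The number of occurrences of a given letter, which covers both $m$ and $\sum_ik(v_i)$. Use an initial state and a final state with unit loops on all letters, joined by a unit transition on the given letter.
3. The product $\prod_iq(v_i)$. Use the initial row $\hat\alpha$, the matrices $\hat C_a$ on $\Delta$, the nonnegative matrix $(\mathbf 1-\hat\omega)\hat\alpha$ on $\#$, and the final column $\mathbf 1$.
4. The sum $\sum_i\lambda^{\ell_i}$, for $\lambda=K^2$ or $\lambda=K^{-2}$. Use the initial row $(1,1,0)$, the final column $(0,0,1)^\top$, the matrix $\operatorname{diag}(1,\lambda,1)$ on $\Delta$, and on $\#$ the matrix
$$\begin{pmatrix}1&1&0\\0&0&\lambda\\0&0&1\end{pmatrix}.$$

All these automata are nonnegative, and their sizes do not depend on $x$. $\blacksquare$

### D.3 Proof of Lemma 3

*The HMM.* From every state, the probability of a reset is at least $1-(1-2^{-L})(1+\delta)>0$.

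To emit one bit per step, use states $(j,z)$, where $z$ is the part of the current codeword still to be emitted. There are $L$ possible values of $z$, including the empty word. Add states $r_1,\dots,r_L$ that count the initial ones of a reset. The state $r_L$ emits a fair bit. It stays in place on $\mathtt 1$ and restarts from $\iota/G(\varnothing)$ on $\mathtt 0$.

Keep only the states reachable from $r_L$. Every state leads to $r_L$, which has a loop, so the chain is irreducible and aperiodic.

*Predictions from the infinite past.* Ordinary codewords end in $\mathtt 0$ and contain fewer than $L$ ones. After the bits $\mathtt 1^L$, the hidden state is therefore $r_L$.

Almost surely, the past contains $\mathtt 1^L$. If it ends in $\mathtt 1^L$, the next bit is fair. Otherwise it ends in
$$\mathtt 1^L\mathtt 0\,\chi(w)\,\mathtt 1^i$$
for a unique $w\in\Gamma^*$ and $0\le i<L$.

The first letters after a reset spell $w$ with probability $\bigl(\prod_t2^{-w_t}\bigr)G(w)/G(\varnothing)$. Given these letters, the next codeword is $\chi(a)$ with probability
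$$\nu_w(a)=2^{-a}\,\frac{G(wa)}{G(w)}.\tag{10}$$
After $i$ further ones, the next bit is $\mathtt 1$ with probability $X/(X+Y)$, where
$$X=1-\sum_{a\le i+1}\nu_w(a),\qquad Y=\nu_w(i+1).$$
Both $X$ and $Y$ differ from $2^{-i-1}$ by at most $\xi(w)$. Their relative errors are thus at most $2^L\xi(w)\le\eta$, which gives
$$\left|\frac X{X+Y}-\frac12\right|\le2^{L-1}\xi(w).\tag{11}$$

*Part (a).* A prediction from a finite history is an average of predictions from infinite pasts. The claim follows from (11). In particular, every binary word has positive probability.

*Part (b).* If a window of length $n\ge L$ contains $\mathtt 1^L$, earlier bits do not affect the prediction. Otherwise the window contains at least $\lfloor n/L\rfloor$ zeros, and each zero after the first ends an ordinary codeword. Every past extending this window then has $|w|\ge\lfloor n/L\rfloor-1$. Apply (11), average over pasts, and use the triangle inequality.

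*Part (c).* The probe has codeword $\mathtt 0$. By (10), the probability of $\mathtt 0$ after $\mathtt 1^L\mathtt 0\,\chi(w)$ is $G(we)/(2G(w))$. After $\mathtt 1^L\mathtt 0\,\chi(w'w)$ it is $G(w'we)/(2G(w'w))$. The two histories share the suffix $\chi(w)$, whose length is at least $|w|$. $\blacksquare$
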